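# How Many Training Points Can a Support Vector Machine Spare for Validation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many points can be withheld from a support vector machine (SVM), or from a voting ensemble of SVMs, before the law of its support vectors changes. For every distribution, kernel and fixed cost parameter we give an exact formula for the Hellinger distance between these laws at sample sizes $\ell-s$ and $\ell+s$. It involves only the number $k$ of support vectors at size $\ell$, and puts the critical value of $s$ at $W\approx\sqrt{\ell(\ell-k)/k}$.

We derive two guarantees for machines trained on the whole sample. In both, $k$ counts the support vectors of all the machines trained along the way, and nothing is assumed about stability or noise. The first is a confidence interval for the test error, which applies when the observed $k$ is small enough. The second is a rule that, given a valid value of $W$, selects among $N$ candidates with the worst-case expected accuracy of an extra validation set of size $W$. For specially constructed ensembles, and outside the extreme values of $W$, no algorithm improves on this rule by more than a constant factor.

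## 1. Introduction

Kernel machines are usually tuned either with a bound computed from the training set or with a validation set. Evgeniou et al. (2000) compared the two methods for SVMs and their ensembles. Their leave-one-out bounds became loose for large cost parameters, where they amount to counting support vectors. Validation worked well, and in a form for which they had no theory: the error of a machine trained on 70% of the data predicted that of the machine trained on all of it. They concluded that model selection need not cost any training points.

Later work leaves this claim largely unexplained. Sharp margin and compression bounds (Bousquet et al., 2020; Campi & Garatti, 2023; Hanneke & Kontorovich, 2026) control the error by quantities that can be far above it. Oracle inequalities for validation compare with the best machine trained on the *reduced* sample (van der Vaart et al., 2006; Maillard et al., 2021). General results about the retrained machine assume stability (Bousquet & Elisseeff, 2002; Lecué & Mitchell, 2012; Aghbalou et al., 2022), and the standard stability bound for SVMs needs a small cost parameter. For unstable algorithms, cross-validation can be wrong by a constant (Nachum et al., 2025).

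The machines considered here are

$$f_S=\arg\min_f\ \tfrac12\|f\|_K^2+C\sum_{(x,y)\in S}(1-yf(x))_+ . \tag{1}$$

The threshold is included in the kernel $K$, and the same $K$ and $C$ are used at every sample size. An ensemble is the sign of a fixed convex combination

$$F(x)=\sum_{t=1}^T c_tf^{(t)}(x) \tag{2}$$

of such machines, each with its own kernel and cost. We put $\operatorname{sign}0=+1$. A single SVM is the case $T=1$. The examples $z_i=(x_i,y_i)$ are independent with law $P$, the training set is $z_1,\dots,z_\ell$, and all maps are assumed measurable.

We show that the number of support vectors, although a poor estimate of the error, measures exactly how sensitive their law is to the sample size. When a fraction $p$ of the points are support vectors, the critical number of withheld points is

$$W\approx\sqrt{\ell(1-p)/p}.$$

Section 2 proves this. Section 3 uses it to bracket the test error of the retrained machine. Section 4 selects among $N$ candidates with expected excess error $O(\sqrt{p\ln N/W})$ over the best candidate trained on all $\ell$ points. There $p$ counts the support vectors of all candidates over the last $W$ sample sizes. Section 5 treats learned coefficients $c_t$, and Section 6 gives a matching lower bound for selection among ensembles.

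## 2. Distribution of the Support Vectors

A *family* is a finite collection of machines (1), all trained on a sample $S$. Each member may also have its own fixed list of additional training points. Write $w(S)$ for the tuple of solutions. A point $(x,y)$ is *idle* for $w$ if $yf(x)>1$ for every $f$ in $w$. The points of $S$ that are not idle for $w(S)$ are the *support vectors* of the family.

We start from two known facts. They underlie the sampling lemma of Gärtner and Welzl (2001) and the scenario theory of Campi and Garatti (2018; 2023).

**Lemma 2.1** *If $z$ is idle for $w(S)$ or for $w(S\cup z)$, then $w(S)=w(S\cup z)$.*

**Proof:** Consider one member. The objectives with and without $z$ agree near the solution for which $z$ is idle. That solution is therefore a local minimum of both, and both are strictly convex. □

Let $Q_m$ be the law of the list of support vectors, in order of appearance, of a sample of size $m$. By Lemma 2.1 this list determines $w(S)$. Let $\nu$ be the measure on finite lists that, on lists of length $k$, is $P^k$ restricted to the lists $A$ containing no idle point for $w(A)$. Let $o(A)$ be the probability that a new point is idle for $w(A)$.

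**Lemma 2.2** *The density of $Q_m$ with respect to $\nu$, at a list $A$ of length $k\le m$, is*

$$q_m(A)=\binom mk\,o(A)^{m-k}.$$

*It is zero for $k>m$.*

**Proof:** Fix $k$ positions and let $A$ be the points in them. These are exactly the support vectors if and only if no point of $A$ is idle for $w(A)$ and all the other points are. Both directions follow from Lemma 2.1 by adding or removing idle points one at a time. Now sum over the choices of positions. □

This formula is normally used to estimate the unknown $o(A)$. Our observation is that $o(A)$ and $\nu$ both drop out when three sample sizes are compared. For $1\le s\le m$ and $k\le m$ define

$$\Pi_s(k)=\prod_{j=m-k+1}^{m}\Big(1-\frac{s^2}{j^2}\Big)_+,\qquad \widehat W=\sqrt{\frac{(m+1)(m-k+1)}{k}}, \tag{3}$$

with $\widehat W=\infty$ if $k=0$. Put $\Pi_s(k)=0$ for $k>m$.

**Theorem 2.1** *For every family, every distribution and $1\le s\le m$,*

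$$q_{m-s}\,q_{m+s}=\Pi_s(k)\,q_m^2 . \tag{4}$$

*In particular, if $k$ is the number of support vectors in a sample of size $m$, then*

$$\int\sqrt{dQ_{m-s}\,dQ_{m+s}}\;=\;E\sqrt{\Pi_s(k)}. \tag{5}$$

**Proof:** If $k>m-s$, both sides of (4) vanish. Otherwise the powers of $o(A)$ on the two sides agree, and

$$\binom{m-s}k\binom{m+s}k\Big/\binom mk^2=\prod_{j=m-k+1}^m\frac{(j-s)(j+s)}{j^2}.$$

Taking square roots and integrating gives (5). □

Over the range of $j$ in (3), the sum of $1/(j(j+1))$ telescopes to $\widehat W^{-2}$. Since $1/j^2$ lies between $1/(j(j+1))$ and twice that,

$$1-2s^2/\widehat W^2\le\Pi_s(k)\le\exp(-s^2/\widehat W^2). \tag{6}$$

We write TV for total variation distance, with values in $[0,1]$.

**Corollary 2.1** *With expectations taken at sample size $m$,*

$$\mathrm{TV}(Q_{m-s},Q_m)\le \mathrm{TV}(Q_{m-s},Q_{m+s})\le 2s\sqrt{E\widehat W^{-2}},$$

$$\mathrm{TV}(Q_{m-s},Q_{m+s})\ge 1-E\exp\big(-s^2/(2\widehat W^2)\big).$$

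**Proof:** By (4), $q_m\ge\min(q_{m-s},q_{m+s})$. Hence $\min(q_{m-s},q_m)\ge\min(q_{m-s},q_{m+s})$, and integrating gives the first inequality. If $a$ denotes the left side of (5), the standard comparison with the Hellinger distance is $1-a\le\mathrm{TV}\le\sqrt{2(1-a)}$. Apply (6) and $\sqrt{\Pi_s}\ge\Pi_s$. □

**Corollary 2.2** *Let $g\ge0$ be a function of the list of support vectors, and let $E_n$ denote expectation under $Q_n$. Then*

$$E_m\big[g\,\mathbf 1\{\widehat W\ge2s\}\big]\le\sqrt{2\,E_{m-s}g\;E_{m+s}g}.$$

**Proof:** Where $\widehat W\ge 2s$, (4) and (6) give $q_m\le\sqrt{2q_{m-s}q_{m+s}}$. Apply the Cauchy–Schwarz inequality. □

By Corollary 2.1, $\widehat W$ is the critical scale for every distribution under which it has a typical order of magnitude. If $s\ll\widehat W$, an observer who knows $P$ and sees the support vectors cannot tell the sample sizes $m\pm s$ apart. If $s\gg\widehat W$, the observer can.

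This is a property of laws and differs from algorithmic stability. When half of the points are support vectors, deleting a few points is likely to change the machine, yet about $\sqrt m$ deletions are needed to change its law.

The proofs use the optimization problem only through Lemma 2.1. They therefore cover the squared hinge loss, and hard margins when samples are almost surely separable. They also cover bagging in which each point joins each bag independently: the bag memberships are treated as part of the point.

## 3. Test Error of the Retrained Machine

Let $R$ be the test error of an ensemble trained on all $\ell$ points. It is a random variable, and we want to locate it using those points alone.

Fix a block size $V$ and an odd number $L$ with $LV\le\ell/2$. Let $Y(n)$ be the error rate on $z_{n+1},\dots,z_{n+V}$ of the ensemble trained on $z_1,\dots,z_n$. Let $I(n)$ be the smallest interval containing

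$$Y(n-V),\ Y(n-2V),\ \dots,\ Y(n-LV).$$

Put $m=\ell-LV$. Let $k$ be the number of points among the first $m$ that are support vectors at one or more of the sample sizes $m,m+V,\dots,\ell$, and define $\widehat W$ by (3). Both $I(\ell)$ and $\widehat W$ are computed from the training set.

**Theorem 3.1** *For every ensemble and every distribution,*

$$E\big[\operatorname{dist}(R,I(\ell))\,\mathbf 1\{\widehat W\ge LV\}\big]\le\frac{\sqrt2}L .$$

*Hence, with probability at least $1-\delta$, either $\widehat W<LV$ or $R$ is within $\sqrt2/(L\delta)$ of $I(\ell)$.*

**Proof:** Extend the sample to an infinite sequence. Write $L=2h+1$ and

$$D_j=\operatorname{dist}\big(Y(\ell+jV),\,I(\ell+jV)\big),\qquad -h\le j\le h.$$

The interval $I(\ell+jV)$ contains $Y(\ell+iV)$ for $-h-1\le i<j$. So $D_j$ is at most the amount by which the range of these numbers grows when $Y(\ell+jV)$ is added. The range never exceeds one, and therefore

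$$\sum_{j=-h}^hD_j\le1. \tag{7}$$

Each $D_j$ is obtained by the same recipe from a *core*, the first $m+jV$ points, and a *tail*, the next $L+1$ blocks. The tail is independent of the core, and its law does not depend on $j$.

Fix the tail. Form the enlarged family consisting of all machines of the ensemble trained on the core together with the first $0,1,\dots,L$ blocks of the tail. Then $D_j$ is a function $g$ of the support vectors of this family, with the same $g$ for all $j$. For $j=0$ the number of these support vectors is $k$.

Apply Corollary 2.2 with $s=jV\le LV/2$, bound the geometric mean by the arithmetic mean, and average over the tail. For $X=E[D_0\mathbf 1\{\widehat W\ge LV\}]$ this gives

$$2X\le\sqrt2\,(ED_{-j}+ED_j),\qquad 1\le j\le h.$$

Also $X\le ED_0$. Summing and using (7) yields $LX\le\sqrt2$.

Given the training set, $Y(\ell)$ has mean $R$, and the distance to $I(\ell)$ is a convex function. Jensen's inequality gives the first claim, and Markov's inequality gives the second. □

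By Hoeffding's lemma, the expected length of $I(\ell)$ is at most $\sqrt{2\ln L/V}$ plus the expected range of the true errors of the $L$ smaller machines. Suppose $\widehat W\ge W$ with high probability, and take $L\approx W^{1/3}$ and $V\approx W^{2/3}$. At a fixed confidence level, the expected length of the confidence interval then exceeds that expected range by $O(W^{-1/3}\sqrt{\ln W})$. Thus the interval is short when the error is stable, but its validity does not depend on stability. Kuchibhotla et al. (2024) also form confidence intervals from the range of several estimates, in their case independent ones with small median bias.

The condition on $\widehat W$ cannot be dropped. Take $H$ equally likely inputs, all labelled $+1$, and two machines with $C=1/2$ and kernels $\mathbf 1\{x=x'\}-1/H$ and the constant $2$. After training on $n\ge1$ distinct points, their outputs at a new input are $-n/(2H)$ and $1$. Combine them with $c_2/c_1=(\ell-\frac12)/(2H)$. As $H\to\infty$, with probability tending to one every validation error is zero, while $R\to1$. In this example every point is a support vector.

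## 4. Model Selection without a Validation Set

We are given $N\ge2$ candidate ensembles. Let $e_j$ be the expected test error of candidate $j$ trained on $\ell$ points. The family now consists of all machines of all candidates.

For an integer $1\le W\le\ell/2$, put $m=\ell-W+1$. Let $k$ be the number of points among the first $m$ that are support vectors at one or more of the sizes $m,m+1,\dots,\ell$. We say that the candidates *can spare $W$ points* under $P$ if

$$E\,\frac{k}{(m+1)(m-k+1)}\le\frac1{W^2}, \tag{8}$$

and we put $p=\ell/(\ell+W^2)$. Roughly, (8) says that the fraction of support vectors is at most $p$. The quantity inside the expectation is observable.

The rule combines progressive validation (Blum et al., 1999) with a weight update of the kind used for tracking (Herbster & Warmuth, 2001). For probability vectors $u,c\in\mathbb R^N$ let

$$B(u,c)=\sum_j\Big(u_j+\frac1N\Big)\ln\frac{u_j+1/N}{c_j+1/N}.$$

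To *update* $c$ with a vector $g$ is to replace it by the probability vector $c^+$ that minimizes $\eta\langle g,c^+\rangle+B(c^+,c)$. The rule is as follows.

a. For $t=1,\dots,W$, train the candidates on the first $\ell-t$ points. Let $g_t\in\{0,1\}^N$ record their mistakes on the next point.

b. For $i=0,\dots,W$, start from the uniform vector and update with $g_i,g_{i-1},\dots,g_1$, in this order. Call the result $c^{(i)}$.

c. Draw $j$ according to the average of $c^{(0)},\dots,c^{(W)}$. Return candidate $j$ trained on all $\ell$ points.

**Theorem 4.1** *Suppose the candidates can spare $W$ points, and take $\eta=\sqrt{3\ln(N+1)/(pW)}$. The expected test error of the returned machine is at most*

$$\min_je_j+7\sqrt{\frac{p\ln(N+1)}W}.$$

Standard online arguments bound an average of the excess errors over many sample sizes (Cesa-Bianchi et al., 2004; van Erven et al., 2012). Here we need the excess error at the last size. The proof rests on two lemmas. The first is the usual mirror descent inequality (Beck & Teboulle, 2003).

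**Lemma 4.1** *We have $0\le B\le2\ln(N+1)$. If the entries of $g$ lie in an interval of length $r$, then for every probability vector $u$,*

$$\langle g,c-u\rangle\le\frac{\eta r^2}4+\frac{B(u,c)-B(u,c^+)}\eta .$$

**Proof:** The ratios in $B$ are at most $N+1$, and their weights sum to 2. Pinsker's inequality gives $B(u,c)\ge\|u-c\|_1^2/4$. The optimality condition for $c^+$ is

$$\eta\langle g,c^+-u\rangle\le B(u,c)-B(u,c^+)-B(c^+,c).$$

Add to it the inequality $\eta\langle g,c-c^+\rangle\le\frac{\eta r}2\|c-c^+\|_1\le\frac{\eta^2r^2}4+B(c^+,c)$. □

Let $z_{\ell+1}$ be a test point. For $0\le t\le W$, let $\omega_t$ be the pair consisting of $w(z_1,\dots,z_{\ell-t})$ and $z_{\ell-t+1}$.

**Lemma 4.2** *Under (8), the laws of $(\omega_W,\dots,\omega_1)$ and $(\omega_{W-1},\dots,\omega_0)$ are within $2/W$ in total variation. Moreover, the test point fails to be idle for $w(z_1,\dots,z_\ell)$ with probability at most $8p$.*

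**Proof:** The two sequences are obtained by the same recipe from a core, of size $m-1$ or $m$, and a tail of $W$ points. Fix the tail and enlarge the family as in Section 3, appending the first $0,\dots,W-1$ tail points. Apply Corollary 2.1 with $s=1$ and average over the tail using Jensen's inequality. This proves the first claim.

By Lemma 2.1, $z_\ell$ is not idle for $w(z_1,\dots,z_{\ell-1})$ exactly when it is a support vector at size $\ell$. By symmetry this has probability at most $Ek/m$. Jensen's inequality applied to (8) gives $Ek\le(m+1)^2/(W^2+m+1)$, so $Ek/m\le4p$. By the first claim, passing from $\omega_1$ to $\omega_0$ adds at most $2/W$. This is at most $4p$ because $1\le W\le\ell$. □

**Proof of Theorem 4.1:** Let $u$ be the unit vector of a best candidate. Let $g_0$ record the mistakes of the fully trained candidates on $z_{\ell+1}$. Put

$$a_i=E\,B(u,c^{(i)}),\qquad b_i=E\,B\big(u,(c^{(i)})^+\big),$$

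where the last update is with $g_0$.

The vector $c^{(i)}$ is a function of $(\omega_i,\dots,\omega_1)$, and $(c^{(i-1)})^+$ is *the same function* of $(\omega_{i-1},\dots,\omega_0)$. Lemma 4.2 therefore gives $a_i-b_{i-1}\le4\ln(N+1)/W$. Hence

$$\sum_{i=0}^W(a_i-b_i)=a_0-b_W+\sum_{i=1}^W(a_i-b_{i-1})\le6\ln(N+1). \tag{9}$$

If the test point is idle, then $g_0=0$. By Lemmas 4.1 and 4.2, the expected excess error is

$$\frac1{W+1}\sum_{i=0}^WE\langle g_0,c^{(i)}-u\rangle\le2\eta p+\frac{6\ln(N+1)}{\eta W}.$$

The stated $\eta$ makes the right side equal to $\sqrt{48p\ln(N+1)/W}$. □

**Corollary 4.1** *If the candidates can spare $W$ points and $V\ge0$ further examples are available, one can select a candidate with expected error at most*

$$\min_je_j+10\min\Big\{p,\ \sqrt{\frac{p\ln(N+1)}{V+W}}\Big\}. \tag{10}$$

**Proof:** Any choice has expected error at most $8p$, by Lemma 4.2. If $V\le W$, use Theorem 4.1.

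If $V>W$, run steps b and c on the $V$ vectors of mistakes that the fully trained candidates make on the further examples. The two sequences of mistake vectors compared in the proof now have the same law, so the sum corresponding to (9) is at most $2\ln(N+1)$. The excess error is at most $2\eta p+2\ln(N+1)/(\eta V)$, which equals $4\sqrt{p\ln(N+1)/V}$ for the best $\eta$. In both cases, use $\max(V,W)\ge(V+W)/2$. □

In (10) the idle points play the part of $W$ validation points. If the count $k$ never exceeds some $k_0$ with $4\le k_0\le\ell/4$, one can take $W$ of order $\ell/\sqrt{k_0}$. The excess error is then $O(k_0^{3/4}\sqrt{\ln N}/\ell)$, whereas counting support vectors gives only $O(k_0/\ell)$. When a constant fraction of the points are support vectors, the first quantity tends to zero for fixed $N$ and the second does not.

Condition (8) requires points that are idle for all candidates at once. A slower rate holds without this. Train on $\ell-V$ points and keep the machine with the smallest error on the other $V$. Hoeffding's lemma and Corollary 2.1 bound its expected error by

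$$e_j+2V/W_j+\sqrt{\ln N/(2V)}$$

for every $j$, where $W_j=(E\widehat W^{-2})^{-1/2}$ is computed for candidate $j$ alone at size $\ell$. Balancing the last two terms gives the order $(\ln N/W_j)^{1/3}$.

## 5. Ensembles with Learned Coefficients

The bounds of Evgeniou et al. (2000) require the coefficients in (2) to be fixed, and they left the case of learned coefficients open. The rule of Section 4 learns convex coefficients from the same data that train the machines.

Clip the outputs of the $T$ machines to $[-1,1]$, and let $F_c$ be their combination with coefficients $c$. Let $\lambda(u,y)$ be a loss that is convex and $G$-Lipschitz in $u$. Run steps a and b with $N=T$. In each update use the vector with entries

$$\lambda'(F_c(x),y)\,f^{(j)}(x)/(2G),\qquad j=1,\dots,T.$$

Here $\lambda'$ is a subgradient, $c$ is the current weight vector, and the clipped machines and the point $(x,y)$ are those of the round. Let $\bar c$ be the average of $c^{(0)},\dots,c^{(W)}$.

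**Theorem 5.1** *Suppose the $T$ machines can spare $W$ points, and take $\eta=\sqrt{24\ln(T+1)/W}$. With all machines trained on the whole sample, and $(x,y)$ a test point,*

$$E\,\lambda(F_{\bar c}(x),y)\le\min_uE\,\lambda(F_u(x),y)+5G\sqrt{\frac{\ln(T+1)}W},$$

*where the minimum is over fixed probability vectors $u$.*

**Proof:** The vectors $c^{(i)}$ and $(c^{(i-1)})^+$ are still the same function of shifted sequences, so (9) holds for every fixed $u$. By convexity, the excess loss is at most $2G$ times the average over $i$ of $E\langle g,c^{(i)}-u\rangle$, where $g$ is the update vector for $c^{(i)}$ at the test point. Lemma 4.1 with $r=1$ bounds this average by $\eta/4+6\ln(T+1)/(\eta W)=\sqrt{6\ln(T+1)/W}$. □

For $\lambda=(1-yu/\gamma)_+$, this bounds the test error of the learned vote by the smallest expected hinge loss at margin $\gamma$ of any fixed vote, plus $(5/\gamma)\sqrt{\ln(T+1)/W}$.

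## 6. A Matching Lower Bound

We now show that (10) is optimal for ensembles. The competing algorithm may know the candidates, use randomness, and return any classifier.

**Theorem 6.1** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$ and $0\le V\le\ell/2$, and let $W$ be an integer with $20\le W\le\ell/(20\sqrt{\ln\ell})$. Put $p=\ell/(\ell+W^2)$. There are $N$ ensembles on a finite input space, with equal coefficients, $C=1$ and kernels of rank at most two, such that for every algorithm using $\ell+V$ examples there is a distribution under which:*

*(i) the label is a function of the input, and the candidates can spare $W$ points;*

*(ii) the expected error of the algorithm is at least*

$$\min_je_j+c_0\min\Big\{p,\ \sqrt{\frac{p\ln N}{V+W}}\Big\}.$$

The construction hides the index of the good candidate in noisy parity checks of the labels, as in the codes of Sourlas (1989). The checks are distributed over the inputs by secret sharing (Ito et al., 1987). We need two lemmas. The first shows that an ensemble of SVMs can evaluate such checks.

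**Lemma 6.1** *Let $X$ be a finite set and $d<|X|$ an odd number. Suppose an integer $h(D,x)$ is given for each $d$-subset $D\subset X$ and each $x\in X\setminus D$. Add two inputs $a_1,a_2$, always labelled $+1$. There is an ensemble with equal coefficients, $C=1$ and kernels of rank at most two such that:*

*(a) it classifies $a_1$ and $a_2$ correctly, and $a_2$ is idle whenever $a_1$ is in the sample;*

*(b) if the sample has size $\ell$, repeats no element of $X$ and omits $x\in X$, then the output at $x$ has the sign of*

$$\Gamma(x)=\sum_{D\subset\text{sample}}h(D,x)\prod_{x'\in D}y(x')$$

*whenever $\Gamma(x)\ne0$.*

**Proof:** Each machine is linear in two features. The first vanishes on $a_1,a_2$. The second vanishes on $X$ and equals $1$ at $a_1$ and $2$ at $a_2$. Problem (1) separates over the two weights. The second weight is nonnegative, and equals 1 if $a_1$ is present. This proves (a).

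Take one machine for each $D$, each target $x\notin D$, each $e\in\{\pm1\}^D$ and each $r\in\{d,d-\frac12\}$. Its first feature is $e(x')/\sqrt r$ at $x'\in D$ and

$$\pm\Lambda\sqrt r\,h(D,x)\prod_{x'\in D}e(x')$$

at $x$, with the plus sign for $r=d$ and the minus sign otherwise. It is zero elsewhere. Here $\Lambda$ is a large number.

Suppose $x$ is not in the sample. Let $n$ be the number of sample points in $D$ whose label agrees with $e$, minus the number whose label disagrees. The first weight is $\sqrt r\,\operatorname{clip}(n/r)$, where clip is the projection onto $[-1,1]$. The outputs at $x$ for the two values of $r$ therefore add up to

$$\Lambda\,h(D,x)\prod_{x'\in D} e(x')\cdot\Big[n-(d-\tfrac12)\operatorname{clip}\Big(\frac n{d-1/2}\Big)\Big].$$

The bracket is $\pm\frac12$ if $n=\pm d$, and zero otherwise. So it is nonzero only if $D$ lies in the sample with labels $\pm e$. Since $d$ is odd, these two values of $e$ contribute equally, and the machines with target $x$ add up to $\Lambda\Gamma(x)$.

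Every other machine has a feature of size at most $\sqrt2$ at $x$. Its weight has size at most $\sqrt{2\ell}$, as comparison with $f=0$ in (1) shows. These bounds do not depend on $\Lambda$, so (b) holds for large $\Lambda$. □

A *noisy copy* of a sign is its product with an independent sign of mean $\beta\in(0,1)$. The *advantage* of a guess is one minus twice its error probability.

**Lemma 6.2** *Let $y,\sigma_1,\dots,\sigma_b$ be independent uniform signs.*

*(a) From $n$ noisy copies of $y$, the best guess of $y$ has advantage at least $0.3\min(1,\beta\sqrt n)$.*

*(b) From $n_0$ noisy copies of each $\sigma_i$ and $n_1$ noisy copies of each $\sigma_iy$, every guess of $y$ has advantage at most $\beta^2\sqrt{2bn_0n_1}$.*

**Proof:** (a) The best guess is the majority, whose advantage increases with $\beta$. We may therefore assume $n\ge1$ and $\beta\sqrt n\le1$. Let $\Sigma$ be the sum of the copies, and let $t=\arctan n^{-1/2}$. A random guess with mean $\sin(t\Sigma)$ has advantage $\operatorname{Im}(\cos t+\mathrm i\beta\sin t)^n$. This complex number has modulus at least $\cos^nt\ge e^{-1/2}$. Its argument $n\arctan(\beta/\sqrt n)$ lies in $[\frac\pi4\beta\sqrt n,\,1]$. Its imaginary part is thus at least $e^{-1/2}\beta\sqrt n/2$.

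(b) Write the laws of $n$ noisy copies of $\pm1$ as $(1\pm\phi_n)\bar P_n$, where $\bar P_n$ is their average. Their Hellinger affinity is $\int\sqrt{1-\phi_n^2}\,d\bar P_n=(1-\beta^2)^{n/2}$. By Jensen's inequality, $\int\phi_n^2\,d\bar P_n\le1-(1-\beta^2)^n\le n\beta^2$.

Given $y$, the observations for different $i$ are independent, each with law $(1+y\phi_{n_0}\phi_{n_1})\,\bar P_{n_0}\otimes\bar P_{n_1}$. For one $i$, the affinity between the cases $y=\pm1$ is

$$\int\sqrt{1-\phi_{n_0}^2\phi_{n_1}^2}\;d(\bar P_{n_0}\otimes\bar P_{n_1})\ge1-n_0n_1\beta^4 .$$

For all $i$ together it is at least $1-bn_0n_1\beta^4$. The advantage is at most the total variation distance, hence at most $\sqrt{2bn_0n_1\beta^4}$. □

**Proof of Theorem 6.1:**

*Parameters.* Put $\theta=\ell/(2W^2)$ and $\rho=\theta/(2+\theta)$. An input will be $a_2$ with probability $1-\rho$ and $a_1$ with probability $\rho(1-\rho)/2$. With the remaining probability $p_0=\rho(1+\rho)/2$ it is *ordinary*. Then

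$$p_0\ge p/8,\qquad \frac{1-p_0}{p_0}\le\frac{8W^2}\ell,\qquad p_0W\ge\frac14\min\Big(W,\frac\ell{4W}\Big)\ge1 .$$

Let $d$ be the largest odd integer not exceeding $\ell/(V+W)$. Thus $\ell/(3(V+W))\le d\le\ell/20$. Put

$$U=p_0(V+W),\qquad \mu=p_0^d\binom\ell d,\qquad b=\min(\lfloor\log_2N\rfloor,\lfloor U\rfloor),\qquad \beta^2=\frac{\varepsilon}{U\mu},$$

where $\varepsilon\in(0,1)$ is an absolute constant chosen below. We have $U\ge1$ and $\mu\ge(p_0\ell/d)^d\ge1$, so $b\ge1$ and $\beta<1$.

*The distributions.* We draw $P$ at random. Take $H$ tags, where $H$ will be large. Draw a uniform $\sigma\in\{\pm1\}^b$ and independent uniform labels $y(u)$ for the tags. For each set $A$ of $d+1$ tags and each $i\le b$, let the *check* $\chi_{A,i}$ be a noisy copy of $\sigma_i\prod_{u\in A}y(u)$.

Split each check into $d+1$ signs, its *shares*, one for each tag in $A$. They are uniform subject to their product being $\chi_{A,i}$. An ordinary example is generated from a uniform tag $u$. Its input is $u$ together with all shares of $u$, and its label is $y(u)$. The set $X$ of all possible inputs of this form is finite and does not depend on the draw.

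*The candidates.* Suppose the inputs in $D\cup\{x\}$ have distinct tags, forming a set $A$. Multiplying their shares recovers the checks $\chi_{A,i}$. For $\sigma'\in\{\pm1\}^b$, put $h(D,x)=\sum_i\sigma_i'\chi_{A,i}$ in this case, and $h(D,x)=0$ otherwise. Candidate $\sigma'$ is the ensemble given by Lemma 6.1. Repeat candidates if $2^b<N$.

*Condition (8).* Let $m=\ell-W+1\ge\ell/2$. It suffices to show $E[k/(m-k+1)]\le\theta$. Let $k'$ be the number of inputs other than $a_2$ among the first $m$. If $a_1$ is among them, then $k\le k'$. Since $k'$ is binomial,

$$E\frac{k'}{m-k'+1}=\sum_{j=1}^m\binom m{j-1}\rho^j(1-\rho)^{m-j}\le\frac\rho{1-\rho}=\frac\theta2 .$$

The probability of $a_1$ is $\theta/(2+\theta)^2\ge\min(\theta,1/\theta)/9$. So the event that $a_1$ is absent contributes at most $m\exp(-m\min(\theta,1/\theta)/9)$. This is at most $\theta/2$: use $m/\theta\ge400$ if $\theta\ge1$, and $m\theta\ge100\ln\ell$ if $\theta\le1$. Thus (i) holds for every draw of $P$.

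*What a sample reveals.* Condition on which sample points are ordinary, and on the test point being ordinary. Two tags coincide with a probability that tends to zero as $H\to\infty$, so condition also on fixed distinct tags.

If some tag of $A$ is missing, the visible shares of its checks are independent uniform signs and carry no information. If all are present, the shares carry only the checks. Multiply each visible check by the training labels that it involves. What remains, with $y$ the test label, is the experiment of Lemma 6.2(b), and the training labels are independent of it. Here $n_0$ and $n_1$ are the numbers of $(d+1)$-subsets and $d$-subsets of ordinary training points.

*The algorithm.* With $\ell+V$ training points,

$$En_1=p_0^d\binom{\ell+V}d\le\mu\,e^{dV/(\ell-d)}\le3\mu,\qquad En_0\le p_0\frac{\ell+V}d\,En_1\le13.5\,U\mu .$$

By Lemma 6.2(b) and the Cauchy–Schwarz inequality, its average advantage on ordinary test points is at most

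$$9\varepsilon\sqrt{b/U}. \tag{11}$$

*The good candidate.* Let $M$ be the number of $d$-subsets of ordinary points among $\ell$ training points. For candidate $\sigma$, the quantity $\Gamma(x)$ is the sum of $bM$ noisy copies of $y$. When $\Gamma(x)=0$, the label is uniform given $\sigma$ and everything the candidate sees, so its answer does not matter. The candidate therefore attains the advantage in Lemma 6.2(a).

We have $EM=\mu$ and $EM^2=\mu^2E(1+t)^J$, where $t=(1-p_0)/p_0$ and $J$ is the size of the intersection of two independent uniform $d$-subsets of $\{1,\dots,\ell\}$. Since $E\binom Jj\le\binom dj(d/\ell)^j$,

$$EM^2\le\mu^2(1+td/\ell)^d\le\mu^2e^{td^2/\ell}\le e^8\mu^2 .$$

The Paley–Zygmund inequality gives $M\ge\mu/4$ with probability at least $\frac9{16}e^{-8}$. Since $\varepsilon b/U\le1$, the average advantage of candidate $\sigma$ is at least

$$c_1\sqrt{\varepsilon b/U} \tag{12}$$

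for an absolute constant $c_1\in(0,1)$.

*Conclusion.* Take $\varepsilon=(c_1/18)^2$, so that (11) is half of (12). The candidates make no mistakes on $a_1,a_2$. On average over $P$, the error of the algorithm therefore exceeds that of candidate $\sigma$ by at least

$$\tfrac14\,c_1\,p_0\sqrt{\varepsilon b/U}-o(1)\qquad(H\to\infty).$$

Since $b\ge\frac12\min(\log_2N,U)$ and $p_0\ge p/8$, this is of the order claimed in (ii) for large $H$. Some draw of $P$ attains at least the average. □

## 7. Conclusions

We have studied when SVMs and their ensembles can be validated without giving up training points. The findings are these.

1. For every kernel, fixed cost and distribution, the number of support vectors determines exactly, through (5), how fast their law changes with the sample size.

2. When the observed count of support vectors is small enough, several nested validation errors bracket the test error of the machine trained on all the data, up to the slack in Theorem 3.1.

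3. Under condition (8), the points that are not support vectors serve as about $\sqrt{\ell(1-p)/p}$ validation points, both for selecting a machine and for learning convex coefficients.

4. For selection among ensembles, in the range of Theorem 6.1, they are worth no more than this in the worst case, up to a constant factor.

Several questions remain open. The lower bound uses very large ensembles with specially built kernels, and we do not know whether selection among single SVMs is easier. Condition (8) counts the support vectors of all candidates together, and we do not know whether the rate of Theorem 4.1 holds when only the best candidate has idle points. Finally, when $p$ is a constant our results justify withholding about $\sqrt\ell$ points. By Corollary 2.1, a 70–30 split is then far beyond the critical scale, so its success in practice needs a different explanation.
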